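\documentclass[11pt,letterpaper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,dsfont,enumitem}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\addtokomafont{disposition}{\normalfont\scshape}
\setkomafont{section}{\large}
\setkomafont{subsection}{\normalsize}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\roman*)},itemsep=1pt,topsep=3pt}

\newcommand{\Rn}{\mathds{R}^{n}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\E}{\mathds{E}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\LL}{\mathcal{L}}
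\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\Xb}{\overline{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\LARGE A phase transition in the iterated time-reversal of Langevin--Smoluchowski diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \small \noindent \textsc{Abstract.}
Karatzas and Tschiderer showed that alternating time-reversal with optimal control carries a Langevin--Smoluchowski diffusion to its Gibbs measure, when the criterion is the sum of a terminal relative entropy $H$ and an entropic cost of time-reversal $D$. We ask what happens under the criterion $\alpha H+D$, for smooth potentials with finite Gibbs measure and initial distributions of finite relative entropy. If $\alpha>1/2$, the iteration converges in relative entropy on every time horizon; as the horizon shrinks, it follows the Langevin--Smoluchowski flow at speed $2\alpha-1$, uniformly in time. If $\alpha=1/2$, convergence can fail. Some weight $\alpha<1/2$ gives convergence from all these initial distributions if, and only if, the Gibbs measure satisfies a logarithmic Sobolev inequality. For uniformly convex potentials we find a threshold and a geometric rate that are optimal in this class.

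\bigskip
\noindent \textit{MSC 2020 subject classifications:} Primary 93E20, 60J60; secondary 94A17, 47D07, 49Q22
\end{abstract}


\section{Introduction}

The relative entropy of a Langevin--Smoluchowski diffusion with respect to its Gibbs measure plays several roles. It is a Lyapunov function, and its Wasserstein gradient flow is the curve of time-marginals \cite{JKO98}. Karatzas and Tschiderer \cite{KT20} showed that it is also the value of a control problem for the time-reversed diffusion. Their criterion has two parts: the relative entropy $H$ of the terminal state, and an entropic cost of time-reversal $D$. The optimally controlled process is again a Langevin--Smoluchowski diffusion. Reversal and control can thus be repeated, and the resulting distributions tend to equilibrium.

\smallskip

The two parts of the criterion pull in opposite directions. The first rewards proximity to equilibrium. The second vanishes for the uncontrolled reversal, which retraces the flow away from equilibrium. Nothing in this description dictates equal weights, so we ask: \textit{how much weight must the terminal entropy carry, for the iteration to reach the Gibbs measure?} We show that the criterion $\alpha H+D$ succeeds for all smooth potentials with finite Gibbs measure, and all initial distributions of finite relative entropy, precisely when $\alpha>1/2$. For an individual potential, one can go below $1/2$ precisely when a logarithmic Sobolev inequality holds.

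\smallskip

One step of the iteration is a Schr\"odinger problem \cite{Leo14} whose terminal marginal is free, but penalized by $(\alpha-1)H$. For $\alpha>1$ this is a problem of unbalanced transport \cite{CPSV18}, and the iteration is a variant of the entropic JKO scheme \cite{Pey15,CDPS17}. The closest result we know is that of Baradat, Hraivoronska and Santambrogio \cite{BHS25}. They work on the torus, with Brownian reference measure and general \textit{convex} internal energies, and identify the limit points of that scheme on bounded time intervals as the step vanishes. For the entropy, their limit has the speed $2\alpha-1$, in the range $\alpha\ge1$. See \cite{BC26} for a rate of convergence, and \cite{AHMP24} for a different iteration of Schr\"odinger bridges.

Our main concern is the range $\alpha<1$, where the penalty is concave, and the behavior of infinitely many steps of fixed length. The number $1/2$ can be guessed from the time-symmetric form of the Schr\"odinger cost, which contains half the entropy of each marginal \cite{ADPZ11,CGP16}. To our knowledge, neither the convergence of the iteration down to this threshold, nor its relation to the logarithmic Sobolev inequality, has been established before.

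\subsection{Preview}

Sections \ref{sec.setting} and \ref{sec.control} formulate and solve the weighted problem on a horizon $T$. Its iteration produces densities $(\rho_k)$ with respect to the Gibbs measure. In contrast to the case $\alpha=1$, the map $\rho_k\mapsto\rho_{k+1}$ is nonlinear, and we need replacements for two linear tools. Section \ref{sec.compare} gives a data-processing inequality: for $1/2\le\alpha<1$, the map contracts the R\'enyi divergence of order $\alpha$. Section \ref{sec.ratio} introduces a modified likelihood ratio, which yields a family of Lyapunov functions.

\smallskip

The main result is Theorem \ref{thm.main} in Section \ref{sec.main}. Let $p_\ast\in[2,\infty]$ be the supremum of those $p\ge2$ for which the transition operator at time $T$ is a contraction from $L^{p/(p-1)}$ to $L^p$. The iteration converges from every density of finite entropy if
\[
\alpha>\frac{2}{p_\ast+2}, \qquad\text{and fails to do so if}\qquad \alpha<\frac{1}{p_\ast}.
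\]
The two bounds coincide, at $1/2$, when there is no logarithmic Sobolev inequality. Appendix \ref{app.escape} gives a potential for which convergence fails at $\alpha=1/2$. Section \ref{sec.short} treats short horizons. Section \ref{sec.convex} shows that under $\nabla^2\Psi\ge\kappa>0$ every weight above $1/(1+\e^{\kappa T})$ gives geometric convergence; threshold and rate are attained by the Ornstein--Uhlenbeck process.


\section{The setting} \label{sec.setting}

We consider the diffusion
\begin{equation}\label{sde}
\dd X(t)=-\nabla\Psi\big(X(t)\big)\,\dd t+\dd W(t)
\end{equation}
in $\Rn$, with generator $\LL=\frac12\Delta-\nabla\Psi\cdot\nabla$. \textit{Our standing assumption is that $\Psi$ is of class $C^\infty$ and that $\Q(\dd x)=\e^{-2\Psi(x)}\dd x$ is a probability measure.} We write $\av{f}=\int f\,\dd\Q$, denote the norm of $L^p(\Q)$ by $\|\cdot\|_p$, and set $p'=p/(p-1)$. Relations between measurable functions are understood almost everywhere.

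\smallskip

The following facts are standard; see \cite{Gri09,BGL14}. Since $\Q$ is finite, the diffusion does not explode. Its transition operators $(K_t)_{t\ge0}$ form a $\Q$-symmetric Markov semigroup, strongly continuous in $L^1(\Q)$, and $K_tf\to\av{f}$ in $L^1(\Q)$ as $t\to\infty$. For $t>0$ the operator $K_t$ has a smooth, strictly positive kernel; by interior parabolic regularity, it maps $L^1(\Q)$ continuously into $C^\infty(\Rn)$. If $X(0)$ has density $\rho$ with respect to $\Q$, then $X(t)$ has density $K_t\rho$. We fix a horizon $T\in(0,\infty)$ and abbreviate $K=K_T$.

\subsection{Relative entropy and hypercontractivity}

Let $\D$ be the set of probability densities $\rho$ with respect to $\Q$ whose relative entropy $H(\rho)=\av{\rho\log\rho}$ is finite. For $N\ge1$ we split
\begin{equation}\label{split}
H(\rho)=U(\rho,N)+\av{\rho\log(\rho\wedge N)},\qquad U(\rho,N):=\av{\rho\log^+(\rho/N)}.
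\end{equation}
The function $x\mapsto x\log(x\wedge N)$ is uniformly continuous on $[0,\infty)$, so the second term is uniformly continuous for the norm of $L^1(\Q)$. Hence convergence in $L^1(\Q)$ carries over to entropies, as soon as the tails $U$ are uniformly small. By Jensen's inequality, neither $H$ nor $U(\,\cdot\,,N)$ increases under $K_t$.

\smallskip

We denote by $p_\ast=p_\ast(T)\in[2,\infty]$ the supremum of all $p\in[2,\infty)$ such that
\begin{equation}\label{hyper}
\|Kf\|_p\le\|f\|_{p'}\qquad\text{for all } f\in L^{p'}(\Q).
\end{equation}
These exponents form an interval, which always contains $2$. The measure $\Q$ satisfies a \textit{logarithmic Sobolev inequality} if, for some $\kappa>0$ and all smooth positive densities,
\begin{equation}\label{lsi}
4\kappa\,H(\rho)\le I(\rho):=\av{\rho\,|\nabla\log\rho|^2}.
\end{equation}
By Gross's theorem \cite{Gro75}, this implies $p_\ast(T)\ge1+\e^{\kappa T}$. Conversely, if $K$ is a contraction from $L^2(\Q)$ to $L^p(\Q)$ for some $p>2$, then \eqref{lsi} holds for some $\kappa>0$ by the H{\o}egh-Krohn--Simon theorem. Both results can be found in \cite[Section 5.2]{BGL14}. Thus, for each $T$,
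\begin{equation}\label{gross}
p_\ast(T)>2\quad\Longleftrightarrow\quad \Q \text{ satisfies a logarithmic Sobolev inequality.}
\end{equation}

\subsection{The two parts of the criterion}

On $C([0,T];\Rn)$, let $\mathds{P}^y$ be the law of \eqref{sde} started at $y$, let $\mathds{Q}=\int\mathds{P}^y\,\Q(\dd y)$ be the stationary law, and let $\Xb(s)=X(T-s)$ be the reversed canonical process. For a probability measure $\Pi$ under which $\Xb(T)$ has distribution $\nu$, we set
\begin{equation}\label{HD}
H^\Pi:=H(\nu\,|\,\Q),\qquad D^\Pi:=\int H\Big(\Pi\big[\,\cdot\,\big|\,\Xb(T)=y\big]\,\Big|\,\mathds{P}^y\Big)\,\nu(\dd y),
\end{equation}
where $H(\,\cdot\,|\,\cdot\,)$ is the relative entropy of two measures. In \cite[(1.1)]{KT20}, the cost of time-reversal is the entropy of $\Pi$ relative to a law of \eqref{sde}, minus the corresponding entropy on $\sigma(\Xb(T))$. By the chain rule, this difference equals $D^\Pi$ whenever it is defined. The chain rule also gives $H^\Pi+D^\Pi=H(\Pi\,|\,\mathds{Q})$.


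\section{A weighted control problem} \label{sec.control}

Given $\alpha>0$ and $\rho\in\D$, our problem is to
\begin{equation}\label{problem}
\text{minimize }\ \alpha H^\Pi+D^\Pi\ \text{ over all $\Pi$ under which $\Xb(0)$ has distribution $\rho\,\Q$.}
\end{equation}
A measure of finite cost is absolutely continuous with respect to $\mathds{Q}$, so by Girsanov's theorem it amounts to a control of the drift of $\Xb$. It will be more convenient to work with the measures than with the controls.

\smallskip

Let $\R$ be the $\mathds{Q}$-distribution of $(\Xb(0),\Xb(T))$. It is symmetric, and equivalent to $\Q\otimes\Q$. Among the measures $\Pi$ with a given endpoint distribution $\pi\R$, the cheapest is $\pi(\Xb(0),\Xb(T))\,\mathds{Q}$, again by the chain rule. Let us call a probability density $\pi$ with respect to $\R$ \textit{admissible} if its first marginal has density $\rho$. With $\sigma$ the density of its second marginal, we put
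\[
S(\pi):=\int\pi\log\pi\,\dd\R,\qquad D(\pi):=\int\pi(x,y)\log\frac{\pi(x,y)}{\sigma(y)}\,\dd\R,\qquad G(\pi):=D(\pi)+\alpha H(\sigma).
\]
Then \eqref{problem} is the problem of minimizing $G$. We note that $S(\pi)=D(\pi)+H(\sigma)$, that $S(\pi)\ge H(\rho)$, and that $G(\pi)=S(\pi)-(1-\alpha)H(\sigma)$ if $S(\pi)<\infty$. The density $\pi^\circ(x,y)=\rho(x)$ is admissible, with finite cost and second marginal $K\rho$.

\smallskip

Existence follows from an argument of Csisz\'ar \cite{Csi75}. With $\theta=\alpha\wedge1$ we have
\begin{equation}\label{decomp}
G(\pi)=\theta S(\pi)+(1-\theta)D(\pi)+(\alpha-\theta)H(\sigma).
\end{equation}
Each term is convex and lower semicontinuous on $L^1(\R)$, because relative entropy has these properties jointly in its two arguments. For admissible $\pi,\tilde\pi$ of finite cost, with midpoint $\bar\pi$, Pinsker's inequality gives
\[
\tfrac12G(\pi)+\tfrac12G(\tilde\pi)-G(\bar\pi)\ge\tfrac\theta2\Big(H(\pi\R\,|\,\bar\pi\R)+H(\tilde\pi\R\,|\,\bar\pi\R)\Big)\ge\tfrac\theta8\,\|\pi-\tilde\pi\|^2_{L^1(\R)}.
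\]
Minimizing sequences are therefore Cauchy, and there is a unique minimizer $\pi$. It satisfies
\begin{gather}
G(\tilde\pi)-G(\pi)\ge\tfrac\theta4\,\|\pi-\tilde\pi\|^2_{L^1(\R)}\qquad\text{for all admissible }\tilde\pi,\label{gap}\\
\alpha H(\sigma)\le G(\pi)\le G(\pi^\circ)=H(\rho)-(1-\alpha)H(K\rho).\label{value}
\end{gather}

To describe it, we call $(\rho,\sigma)$ an \textit{$\alpha$-pair} if $\rho\ge0$ and $\sigma>0$ belong to $L^1(\Q)$ and there is a measurable $f\colon\Rn\to[0,\infty)$ with
\begin{equation}\label{pair}
Kf=\sigma^\alpha,\qquad f\,Kg=\rho,\qquad\text{where } g:=\sigma^{1-\alpha}
\end{equation}
and $0\cdot\infty=0$. The function $f(x)g(y)$ then has marginals $\rho$ and $\sigma$ with respect to $\R$, so that $\av\rho=\av\sigma$. We do not require this mass to be one. Positive multiples of $\alpha$-pairs are $\alpha$-pairs, and so is $(1,1)$.

\begin{theorem}\label{thm.solution}
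For $\alpha>0$ and $\rho\in\D$, the problem \eqref{problem} has a unique solution. Its terminal density $\sigma$ belongs to $\D$ and forms with $\rho$ an $\alpha$-pair. Its endpoint density is $\pi(x,y)=f(x)g(y)$, with $f,g$ as in \eqref{pair} and $\log f\in L^1(\rho\,\Q)$; and the value of the problem is $\av{\rho\log f}$.
\end{theorem}

\begin{proof}
Only the form of $\pi$ is left to establish. Let $a$ be the mass that $\pi^\circ\R$ gives to $\{\pi=0\}$, and let $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\pi^\circ$. We compute $S(\pi_\varepsilon)$ exactly on $\{\pi=0\}$ and use convexity for everything else in \eqref{decomp}. This gives
\[
G(\pi_\varepsilon)\le(1-\varepsilon)G(\pi)+\varepsilon G(\pi^\circ)+\theta a\,\varepsilon\log\varepsilon,
\]
and letting $\varepsilon\downarrow0$ shows that $a=0$. Hence $\pi>0$ on $\{\rho>0\}\times\Rn$, and $\sigma>0$.

The function $w(x,y)=\log\pi(x,y)-(1-\alpha)\log\sigma(y)$ is integrable under $\pi\R$. Let $h$ be bounded, with zero conditional expectation given $x$ under $\pi\R$. For small $|\varepsilon|$ the density $\pi(1+\varepsilon h)$ is admissible, and its second marginal is $\sigma(1+\varepsilon\bar h)$, where $\bar h$ is the conditional expectation of $h$ given $y$. Differentiation of the cost at $\varepsilon=0$ gives $\int hw\,\pi\,\dd\R=0$. Therefore $w$ agrees with its conditional expectation given $x$, which we call $\log f(x)$; we set $f=0$ on $\{\rho=0\}$. Now $\pi(x,y)=f(x)g(y)$, and the two marginal conditions are \eqref{pair}. Finally, $G(\pi)=\int w\,\pi\,\dd\R=\av{\rho\log f}$.
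\end{proof}

\subsection{The iteration}

Having solved \eqref{problem}, we reverse time again and pose the same problem, starting from the terminal distribution just obtained. The cost of time-reversal is always measured against the dynamics \eqref{sde}. From $\rho_0\in\D$ we obtain densities $\rho_k\in\D$, and optimal endpoint densities
\[
\pi_k(x,y)=f_k(x)g_k(y),\qquad g_k=\rho_{k+1}^{1-\alpha},\qquad Kf_k=\rho_{k+1}^\alpha,\qquad f_k\,Kg_k=\rho_k.
\]
We write $H_k=H(\rho_k)$, and $V_k=G(\pi_k)$ for the values. For $\alpha=1$ this is the iteration of \cite[Section 7]{KT20}, with $\rho_k=K_{kT}\rho_0$ and $V_k=H_k$.

We call the weight $\alpha$ \textit{relaxing} if $H_k\to0$ for every $\rho_0\in\D$. In this case $V_k\to0$ by \eqref{value}, and $\rho_k\Q\to\Q$ in total variation by Pinsker's inequality.


\section{A nonlinear data-processing inequality} \label{sec.compare}

For $\alpha\ge1/2$ and non-negative $\rho,\tilde\rho\in L^1(\Q)$, we introduce the affinity
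\[
A(\rho,\tilde\rho):=\av{\rho^{\,b}\tilde\rho^{\,1-b}},\qquad\text{with } b:=\alpha \text{ if } \alpha<1,\quad b:=\tfrac12\text{ if }\alpha\ge1.
\]
For probability densities, $(b-1)^{-1}\log A$ is the R\'enyi divergence of order $b$.

\begin{proposition}\label{prop.dpi}
Let $\alpha\ge1/2$, and let $(\rho,\sigma)$ and $(\tilde\rho,\tilde\sigma)$ be $\alpha$-pairs. Then
\begin{equation}\label{dpi}
A(\sigma,\tilde\sigma)\ge A(\rho,\tilde\rho).
\end{equation}
If $\alpha\ge1$, we have also
\begin{equation}\label{order}
\av{(\sigma-\tilde\sigma)^+}\le\av{(\rho-\tilde\rho)^+}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\alpha<1$ and $s=\alpha/(1-\alpha)\ge1$. The functions $Kg$ and $K\tilde g$ are positive and finite. Since $(x,y)\mapsto x^sy^{1-s}$ is convex, Jensen's inequality gives
\[
\rho^\alpha\tilde\rho^{\,1-\alpha}=\big(fK\tilde g\big)^\alpha\Big(\tilde f\,(Kg)^s(K\tilde g)^{1-s}\Big)^{1-\alpha}\le\big(fK\tilde g\big)^\alpha\Big(\tilde f\,K\big(g^s\tilde g^{\,1-s}\big)\Big)^{1-\alpha}.
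\]
By the symmetry of $K$,
\[
\av{fK\tilde g}=\av{\sigma^\alpha\tilde\sigma^{1-\alpha}},\qquad \av{\tilde f\,K(g^s\tilde g^{\,1-s})}=\av{\tilde\sigma^\alpha\sigma^\alpha\tilde\sigma^{1-2\alpha}}.
\]
Both integrals equal $A(\sigma,\tilde\sigma)$, and \eqref{dpi} follows from H\"older's inequality.

Let $\alpha\ge1$. Consider the signed measure $\zeta=(f(x)g(y)-\tilde f(x)\tilde g(y))\,\R$ and the sets $B_1=\{f>\tilde f\}$, $B_2=\{\sigma>\tilde\sigma\}$. We have $g\le\tilde g$ on $B_2$ and $g\ge\tilde g$ elsewhere. Thus $\zeta\le0$ on $B_1^{\mathrm c}\times B_2$ and $\zeta\ge0$ on $B_1\times B_2^{\mathrm c}$, whence
\[
\av{(\sigma-\tilde\sigma)^+}=\zeta(\Rn\times B_2)\le\zeta(B_1\times B_2)\le\zeta(B_1\times\Rn)\le\av{(\rho-\tilde\rho)^+}.
\]
Applying this to $(\lambda\tilde\rho,\lambda\tilde\sigma)$ and using $\av\rho=\av\sigma$, we get $\av{\sigma\wedge\lambda\tilde\sigma}\ge\av{\rho\wedge\lambda\tilde\rho}$ for all $\lambda>0$. Now \eqref{dpi} follows from the identity $4\sqrt{xy}=\int_0^\infty(x\wedge\lambda y)\,\lambda^{-3/2}\,\dd\lambda$.
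\end{proof}

Inequality \eqref{order} is an entropic counterpart of the $L^1$-contraction principle for JKO steps \cite{JKT20}. At the endpoint $\alpha=1/2$, inequality \eqref{dpi} expresses contraction in the Hellinger distance, a property known for the gradient flow of the Fisher information; see \cite{MSS26}.

\begin{remark}[\textsc{Verification}]\label{rem.verify}
If $\rho,\sigma\in\D$ form an $\alpha$-pair with $\log f\in L^1(\rho\,\Q)$, then $\sigma$ is the optimal terminal density in \eqref{problem}. For $\alpha\ge1$ this follows from \eqref{order}. For $\alpha<1$, let $\tilde\pi$ be admissible, with finite cost and second marginal $\tilde\sigma$. The inequalities of Jensen and H\"older give
\[
G(\tilde\pi)-\av{\rho\log f}=-\int\tilde\pi\,\log\frac{f(x)\,\tilde\sigma(y)^{1-\alpha}}{\tilde\pi(x,y)}\,\dd\R\ge-\log\av{\sigma^\alpha\tilde\sigma^{1-\alpha}}\ge0,
\]
with equality for $\tilde\pi(x,y)=f(x)g(y)$.
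\end{remark}


\section{A substitute for the likelihood ratio} \label{sec.ratio}

The proof of convergence in \cite[Appendix A]{KT20} rests on the fact that the likelihood ratio is a backwards martingale \cite{Pav89,FJ16}. This makes all convex functionals of $\rho_k$ decrease, and so provides uniform integrability. For $\alpha>1$, inequality \eqref{order} does the same job. For $\alpha<1$, which we assume until Corollary \ref{cor.tails}, we use instead the functions
\begin{equation}\label{ratio}
r_k:=\frac{\rho_k^\alpha}{Kg_k},\qquad\text{so that}\qquad f_k=r_k\,\rho_k^{1-\alpha}.
\end{equation}
They would reduce to $\rho_k$ at $\alpha=1$. By Theorem \ref{thm.solution} we have $\log r_k\in L^1(\rho_k\Q)$, and
\begin{equation}\label{Phi}
\Phi_k:=\av{\rho_k\log r_k}=V_k-(1-\alpha)H_k=S(\pi_k)-(1-\alpha)(H_k+H_{k+1}).
\end{equation}
The last expression is symmetric under time-reversal. The reversed density $\pi_k^\top(x,y)=\pi_k(y,x)$ is admissible in the next step, and $G(\pi_k^\top)-G(\pi_{k+1})=\Phi_k-\Phi_{k+1}$. From \eqref{gap} and \eqref{value} we obtain
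\begin{gather}
\Phi_k-\Phi_{k+1}\ge\tfrac\alpha4\,\|\pi_k^\top-\pi_{k+1}\|^2_{L^1(\R)},\label{drop}\\
\Phi_0\le(2\alpha-1)H_0+(1-\alpha)\delta_T,\qquad \delta_T:=H(\rho_0)-H(K_T\rho_0).\label{start}
\end{gather}
Here $\delta_T\ge0$, and $\delta_T\to0$ as $T\downarrow0$ by the lower semicontinuity of $H$.

\smallskip

The monotonicity of $\Phi_k$ alone does not prevent a vanishing amount of mass from carrying a fixed amount of entropy. For this we need the following refinement.

\begin{proposition}\label{prop.lyap}
Let $0<\alpha<1$ and $\rho_0\in\D$. For every $M>0$, the quantities
\[
J_k(M):=\av{\rho_k\log(1+r_k/M)},\qquad k\in\mathds{N}_0,
\]
are finite and non-increasing in $k$.
\end{proposition}

\begin{proof}
Finiteness follows from $\log r_k\in L^1(\rho_k\Q)$. Let $(\xi,\xi')$ have distribution $\pi_k\R$, and set $Y=r_k(\xi)$, $Z=r_{k+1}(\xi')$. Both variables take values in $(0,\infty)$. Since $g_kr_{k+1}=f_{k+1}$, we have
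\[
m:=\E[Z\,|\,\xi]=\frac{Kf_{k+1}}{Kg_k}(\xi)=Y\,\Big(\frac{\rho_{k+2}}{\rho_k}(\xi)\Big)^{\alpha}.
\]
Consequently,
\[
\vartheta:=\frac{\pi_{k+1}(\xi',\xi)}{\pi_k(\xi,\xi')}=\frac ZY\,\Big(\frac{\rho_{k+2}}{\rho_k}(\xi)\Big)^{1-\alpha}=\frac Zm\,\Big(\frac mY\Big)^{1/\alpha}.
\]
The first marginal of $\pi_{k+1}$ is the distribution of $\xi'$, so $\E[\vartheta\,|\,\xi']\le1$.

Put $F(z)=\log(1+z/M)$ and $\psi(z)=zF'(z)=z/(z+M)$. The functions $F$ and $\psi$ are concave, whereas $z\mapsto z\psi(z)$ and $t\mapsto F(\e^t)$ are convex. The last property gives
\[
F(m)-F(Y)\le\psi(m)\log(m/Y)\le\alpha\,\psi(m)\big((m/Y)^{1/\alpha}-1\big).
\]
We place this between two applications of the conditional Jensen inequality:
\begin{align*}
\E\big[F(Z)+\alpha\psi(Z)\,\big|\,\xi\big]&\le F(m)+\alpha\psi(m)\\
&\le F(Y)+\alpha\,\psi(m)\,(m/Y)^{1/\alpha}\le F(Y)+\alpha\,\E\big[\psi(Z)\vartheta\,\big|\,\xi\big].
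\end{align*}
Since $\E[\psi(Z)\vartheta]\le\E[\psi(Z)]\le1$, taking expectations yields $J_{k+1}(M)=\E[F(Z)]\le\E[F(Y)]=J_k(M)$.
\end{proof}

Small values of $M$ give an obstruction to convergence, and large values control the tails.

\begin{corollary}\label{cor.trap}
Let $0<\alpha<1$ and $\rho_0\in\D$. If $\Phi_0<0$, then $\rho_k$ does not converge to $1$ in $L^1(\Q)$.
\end{corollary}

\begin{proof}
If it does, then $Kg_k\to1$ in $L^1(\Q)$, and $r_k\to1$ in measure. Proposition \ref{prop.lyap} and Fatou's lemma give $J_0(M)\ge\log(1+1/M)$, that is, $\av{\rho_0\log(M+r_0)}\ge\log(M+1)$. Letting $M\downarrow0$, we obtain $\Phi_0\ge0$.
\end{proof}

\begin{corollary}\label{cor.tails}
Let $\rho_0\in\D$.
\begin{enumerate}
\item If $\alpha\in(1/p_\ast,\infty)$, then $\lim_{N\to\infty}\sup_kU(\rho_k,N)=0$. In particular, $(H_k)$ is bounded and $(\rho_k)$ is uniformly integrable.
\item If $\alpha\in(1/2,\infty)$, then $\lim_{N\to\infty}\limsup_{T\downarrow0}\sup_kU(\rho_k,N)=0$.
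\end{enumerate}
\end{corollary}

\begin{proof}
For $\alpha\ge1$, comparison with the constant pairs in \eqref{order} shows that $\av{(\rho_k-\lambda)^+}$ is non-increasing in $k$. Since $x\log^+(x/N)=(x-N)^++\int_N^\infty(x-\lambda)^+\lambda^{-1}\dd\lambda$, we get $U(\rho_k,N)\le U(\rho_0,N)$, and both claims follow.

Let $\alpha<1$. Choose $p\ge2$ such that \eqref{hyper} holds and $\eta:=\alpha-1/p>0$. Then $p'\le1/(1-\alpha)$, so
\[
\av{\rho_k^{1/p'}Kg_k}\le\|Kg_k\|_p\le\|g_k\|_{1/(1-\alpha)}=1.
\]
On $\{\rho_k>0\}$ we have $\rho_k^\eta=xy$ with $x=r_k$ and $y=\rho_k^{-1/p}Kg_k$. We integrate the inequality $\log^+(xy/M^2)\le\log(1+x/M)+y/M$ against $\rho_k\Q$, and find for $M\ge1$ that
\begin{equation}\label{tailbound}
\eta\,U\big(\rho_k,M^{2/\eta}\big)\le J_k(M)+1/M\le J_0(M)+1/M.
\end{equation}
As $J_0(M)\to0$ for $M\to\infty$ by dominated convergence, (i) follows.

For (ii) we use \eqref{tailbound} with $p=2$, and need to bound $J_0(M)$ as $T\downarrow0$. Define $w$ on $\{\rho_0>0\}$ by $r_0=\rho_0^{2\alpha-1}\e^{(1-\alpha)w}$. Then $\av{\rho_0w}\le\delta_T$ by \eqref{start}, and $\av{\rho_0\e^{-w}}\le\av{(Kg_0)^{1/(1-\alpha)}}\le1$. For the non-negative convex function $\chi(t)=t+\e^{-t}-1$ this gives
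\[
\chi\big(\av{\rho_0w^+}\big)\le\av{\rho_0\chi(w^+)}\le\av{\rho_0\chi(w)}\le\delta_T.
\]
Hence $\av{\rho_0w^+}\to0$, and $\limsup_{T\downarrow0}J_0(M)\le\av{\rho_0\log(1+\rho_0^{2\alpha-1}/M)}$. The right-hand side vanishes as $M\to\infty$.
\end{proof}


\section{Convergence to the Gibbs measure} \label{sec.main}

If $(\Phi_k)$ is bounded from below, then \eqref{drop} says that late steps of the iteration nearly undo one another. We are led to look for pairs of densities which the iteration exchanges, and these will turn out to solve
\begin{equation}\label{cycle}
\rho^\alpha=\lambda\,K\sigma^{1-\alpha},\qquad\sigma^\alpha=\lambda\,K\rho^{1-\alpha},\qquad\text{for some constant }\lambda>0.
\end{equation}
We settle this stationary problem first.

\begin{lemma}\label{lem.liouville}
If $2/(p_\ast+2)<\alpha<1$, the only strictly positive probability densities that solve \eqref{cycle} are $\rho=\sigma=1$.
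\end{lemma}

\begin{proof}
Put $q=(1-\alpha)/\alpha$. If $q=1$, integration of \eqref{cycle} gives $\lambda=1$. Then $\sqrt\rho$ and $\sqrt\sigma$ are invariant under $K_{2T}$, hence constant. If $q\ne1$, we multiply $\rho^\alpha$ and $\sigma^\alpha$ by $\lambda^{1/(q-1)}$ and obtain positive functions $u,v\in L^{q+1}(\Q)$ with
\[
u=Kv^q,\qquad v=Ku^q.
\]
It suffices to show that $u$ and $v$ are constant.

Let $q<1$. Then $(u-1)^+\le K(v^q-1)^+\le qK(v-1)^+$, and likewise with $u,v$ exchanged. Integration gives $u,v\le1$. Now $\av{u+v}=\av{u^q+v^q}$ forces $u=v=1$.

Let $q>1$. The hypothesis reads $p_\ast>2q$, so \eqref{hyper} holds with $p=2q$. We note that $q<qp'<q+1<p$. Consider the convex function $\Lambda(s)=\log\av{u^s}+\log\av{v^s}$, which is finite on $[0,q+1]$. Invariance of $\Q$ and \eqref{hyper} give, respectively,
\[
\Lambda(1)=\Lambda(q),\qquad\Lambda(p)\le(p-1)\,\Lambda(qp')<\infty.
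\]
Since $p-q=(p-1)(qp'-q)$, convexity yields
\[
\Lambda(p)-\Lambda(q)\ge(p-1)\big(\Lambda(qp')-\Lambda(q)\big)\ge\Lambda(p)-(p-1)\Lambda(q).
\]
As $p>2$, we conclude that $\Lambda(q)\ge0$, and thus $\Lambda(q)\le q\Lambda(q)=q\Lambda(1)$. But Jensen's inequality gives $\Lambda(q)>q\Lambda(1)$, unless $u$ and $v$ are both constant.
\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}\label{thm.main}
Let $\Psi$ be smooth, with $\Q$ a probability measure, and let $T\in(0,\infty)$.
\begin{enumerate}
\item Every weight $\alpha>2/(p_\ast+2)$, and in particular every $\alpha>1/2$, is relaxing: for each $\rho_0\in\D$, the relative entropies $H_k$ and the values $V_k$ converge to zero.
\item If $0<\alpha<1/p_\ast$, there is a bounded $\rho_0\in\D$ for which $\rho_k\Q$ does not converge to $\Q$ in total variation.
\end{enumerate}
Moreover, there is such a potential on the real line for which the conclusion of \textnormal{(ii)} holds with $\alpha=1/2$, for every $T$.
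\end{theorem}

\begin{proof}
(i) Since $2/(p_\ast+2)\ge1/p_\ast$, Corollary \ref{cor.tails}(i) applies. By \eqref{split}, it is enough to prove that $\rho_k\to1$ in $L^1(\Q)$.

\smallskip

Suppose that $\alpha<1$. The entropies are bounded, so $(\Phi_k)$ is bounded from below by \eqref{Phi}. From \eqref{drop} we get
\begin{equation}\label{asymp}
\|\pi_k^\top-\pi_{k+1}\|_{L^1(\R)}\longrightarrow0,\qquad\text{and therefore}\qquad\|\rho_k-\rho_{k+2}\|_1\longrightarrow0.
\end{equation}
We have $\av{f_k}=\av{\rho_{k+1}^\alpha}\le1$, so the functions $\rho_{k+1}^\alpha=Kf_k$ are relatively compact for locally uniform convergence. Being uniformly integrable, $(\rho_k)$ is relatively compact in $L^1(\Q)$.

Let $\rho$ be a limit point. Along a subsequence, $(\rho_k,\rho_{k+1},\rho_{k+2})\to(\rho,\sigma,\rho)$ in $L^1(\Q)$, for some probability density $\sigma$. Along this subsequence $Kg_k\to K\sigma^{1-\alpha}>0$ and $Kg_{k+1}\to K\rho^{1-\alpha}>0$ in $L^1(\Q)$. Hence
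\[
f_k\longrightarrow f:=\frac{\rho}{K\sigma^{1-\alpha}},\qquad f_{k+1}\longrightarrow\hat f:=\frac{\sigma}{K\rho^{1-\alpha}}\qquad\text{in measure.}
\]
Fatou's lemma gives $\sigma^\alpha\ge Kf>0$ and $\rho^\alpha\ge K\hat f>0$. Because $\R$ is equivalent to $\Q\otimes\Q$, the first limit in \eqref{asymp} implies
\[
f(x)\,\sigma(y)^{1-\alpha}=\hat f(y)\,\rho(x)^{1-\alpha}\qquad\text{for $\Q\otimes\Q$-almost all }(x,y).
\]
Thus $f/\rho^{1-\alpha}$ and $\hat f/\sigma^{1-\alpha}$ are equal to one and the same constant $\lambda>0$. This is \eqref{cycle}, and Lemma \ref{lem.liouville} gives $\rho=1$.

\smallskip

Suppose that $\alpha\ge1$. Then $H_{k+1}\le H(K\rho_k)\le H_k$: for $\alpha=1$ this is clear, and for $\alpha>1$ it follows from \eqref{value} and $V_k\ge H_k+(\alpha-1)H_{k+1}$. Hence $H_k-H(K\rho_k)\to0$. This difference is the entropy of $\rho_k(x)\R$ relative to $K\rho_k(y)\R$. By Pinsker's inequality, $\rho_k(x)-K\rho_k(y)\to0$ in $\R$-measure, thus in $\Q\otimes\Q$-measure, and by uniform integrability in $L^1(\Q\otimes\Q)$. Integrating out $y$, we obtain $\|\rho_k-1\|_1\to0$.

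\smallskip

(ii) Inequality \eqref{hyper} fails for $p=1/\alpha$. We translate this into a statement on entropies, by the duality of \cite{CC09}. There are bounded functions $u,v\ge0$, of norm one in $L^{1/(1-\alpha)}(\Q)$, with $z:=\av{uKv}>1$. The density $\pi(x,y)=u(x)v(y)/z$ has bounded marginals, which we call $\rho_0$ and $\sigma$. As $u^{1/(1-\alpha)}$ and $v^{1/(1-\alpha)}$ are probability densities, the non-negativity of relative entropy gives
\[
S(\pi)=\av{\rho_0\log u}+\av{\sigma\log v}-\log z\le(1-\alpha)\big(H(\rho_0)+H(\sigma)\big)-\log z.
\]
The iteration started at $\rho_0$ has $\Phi_0\le G(\pi)-(1-\alpha)H(\rho_0)\le-\log z<0$, and Corollary \ref{cor.trap} applies.

\smallskip

The last assertion is proved in Appendix \ref{app.escape}.
\end{proof}

In conjunction with \eqref{gross}, the theorem characterizes the logarithmic Sobolev inequality.

\begin{corollary}\label{cor.lsi}
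Under the standing assumption, and for any fixed horizon $T$, there is a relaxing weight $\alpha<1/2$ if and only if $\Q$ satisfies a logarithmic Sobolev inequality. Under \eqref{lsi}, every $\alpha>2/(3+\e^{\kappa T})$ is relaxing.
\end{corollary}

\subsection{Discussion: the location of the threshold}

A logarithmic Sobolev inequality forces Gaussian tails \cite[Section 5.4]{BGL14}. For the potentials $\Psi(x)=(1+|x|^2)^{\gamma/2}+\mathrm{const}$ with $0<\gamma<2$, the threshold is therefore exactly $1/2$, however long the horizon. This includes the range $1\le\gamma<2$, where the diffusion has a spectral gap.

When $2<p_\ast<\infty$, Theorem \ref{thm.main} leaves the weights in $[1/p_\ast,\,2/(p_\ast+2)]$ undecided. Its proof does give a criterion: \textit{a weight $\alpha\in(1/p_\ast,1)$ is relaxing if and only if $\rho=\sigma=1$ is the only strictly positive solution of \eqref{cycle} in $\D\times\D$.} Indeed, the limit points found above lie in $\D$, by lower semicontinuity. Conversely, a solution of \eqref{cycle} in $\D\times\D$ is an $\alpha$-pair with $f=\lambda\rho^{1-\alpha}$, and by Remark \ref{rem.verify} it generates the orbit $\rho,\sigma,\rho,\sigma,\dots$


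\section{From the iteration back to the Langevin--Smoluchowski flow} \label{sec.short}

At $\alpha=1$ the iteration reproduces the time-marginals of \eqref{sde} exactly. For short horizons this property survives at every $\alpha>1/2$, after a linear change of time, whereas below $1/2$ the entropy is asymptotically unable to decrease. The proof combines Proposition \ref{prop.dpi} with a consistency estimate for smooth test functions, in the spirit of \cite{BS91}.

\begin{theorem}\label{thm.short}
Under the standing assumption, fix $\rho_0\in\D$.
\begin{enumerate}
\item If $\alpha>1/2$ and $c:=2\alpha-1$, then
\[
\lim_{T\downarrow0}\ \sup_{k\ge0}\ \|\rho_k-K_{ckT}\rho_0\|_1=0,\qquad\lim_{T\downarrow0}\ \sup_{k\ge0}\ \big|V_k-\alpha H(K_{ckT}\rho_0)\big|=0.
\]
\item If $0<\alpha<1/2$, then with $\delta_T$ as in \eqref{start} we have
\[
\inf_{k\ge0}H_k\ge h_T:=H_0-\frac{1-\alpha}{1-2\alpha}\,\delta_T,\qquad\text{and}\qquad\lim_{T\downarrow0}h_T=H_0.
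\]
Whenever $h_T>0$, the measures $\rho_k\Q$ do not converge to $\Q$ in total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\varepsilon>0$, and choose $t_0>1$ such that $\|K_{ct}\rho_0-1\|_1\le\varepsilon$ for $t\ge t_0-1$.

\smallskip

\textit{Step 1: A smooth supersolution.} We construct a smooth function $\phi>0$ on $[0,t_0]\times\Rn$, equal to a constant for $x$ outside a compact set, with
\begin{equation}\label{super}
\partial_t\phi\ge c\,\LL\phi,\qquad\sup_{t\le t_0}\|\phi(t)-K_{ct}\rho_0\|_1\le\varepsilon.
\end{equation}
As $\Q$ is finite, there are $M>0$ and $w_0\in C_c^\infty(\Rn)$ with $0\le w_0<M$ and $\|M-w_0-\rho_0\|_1\le\varepsilon/3$. Let $w$ solve $\partial_tw=c\LL w$ in an open ball containing the support of $w_0$, with initial value $w_0$ and zero boundary values; extend it by zero. Then $0\le w\le\max w_0$, and $\|w(t)-K_{ct}w_0\|_1$ is at most $M$ times the probability that the stationary diffusion visits the complement of the ball by time $ct_0$. For a large ball, this is at most $\varepsilon/3$.

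Let $\Theta$ be smooth and convex, vanishing on a neighborhood of $(-\infty,0]$, with $x-\varepsilon/3\le\Theta(x)\le x$ for $x\ge0$. The function $\Theta(w)$ is smooth and compactly supported in $[0,t_0]\times\Rn$, and $(\partial_t-c\LL)\Theta(w)=-\frac c2\Theta''(w)|\nabla w|^2\le0$. Thus $\phi=M-\Theta(w)$ satisfies \eqref{super}.

\smallskip

\textit{Step 2: Consistency.} For $kT\le t_0$, we define an $\alpha$-pair $(\tilde\rho_k,\tilde\sigma_k)$ by
\[
\tilde f=\phi(kT)^\alpha,\qquad\tilde\sigma_k=(K\tilde f)^{1/\alpha},\qquad\tilde g=\tilde\sigma_k^{1-\alpha},\qquad\tilde\rho_k=\tilde f\,K\tilde g.
\]
For $u\in\mathds{R}+C_c^\infty(\Rn)$ we have $\|Ku-u-T\LL u\|_\infty\le\frac12T^2\|\LL^2u\|_\infty$. In what follows $\phi$ is evaluated at time $kT$, and the error terms are uniform in $x$ and $k$. Since $\phi$ is bounded away from zero,
\begin{equation}\label{expand}
\tilde\sigma_k=\phi+\tfrac T\alpha\,\phi^{1-\alpha}\LL\phi^\alpha+O(T^2).
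\end{equation}
Likewise, $\tilde g=\phi^{1-\alpha}+T\,\frac{1-\alpha}{\alpha}\phi^{1-2\alpha}\LL\phi^\alpha+O(T^2)$, so that $K\tilde g=\tilde g+T\LL\phi^{1-\alpha}+O(T^2)$. Hence
\[
\tilde\sigma_k-\tilde\rho_k=\tilde g\,K\tilde f-\tilde f\,K\tilde g=T\big(\phi^{1-\alpha}\LL\phi^\alpha-\phi^\alpha\LL\phi^{1-\alpha}\big)+O(T^2)=cT\,\LL\phi+O(T^2);
\]
in the last equality, the two terms $\frac12\alpha(\alpha-1)|\nabla\phi|^2/\phi$ cancel. From \eqref{expand} we get also $\tilde\sigma_{k+1}-\tilde\sigma_k=T\partial_t\phi+O(T^2)$. Together with \eqref{super}, this shows that
\[
\tilde\rho_{k+1}=\tilde\sigma_k+T(\partial_t\phi-c\LL\phi)+O(T^2)\ge(1-CT^2)\,\tilde\sigma_k
\]
for $(k+1)T\le t_0$ and small $T$, with $C$ independent of $k$ and $T$.

\smallskip

\textit{Step 3: Comparison.} Proposition \ref{prop.dpi} now gives $A(\rho_{k+1},\tilde\rho_{k+1})\ge(1-CT^2)A(\rho_k,\tilde\rho_k)$. As $\tilde\rho_k=\phi(kT)+O(T)$, we obtain
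\[
A\big(\rho_k,\phi(kT)\big)\ge A\big(\rho_0,\phi(0)\big)-O(T),\qquad k\le k_0:=\lfloor t_0/T\rfloor.
\]
For a probability density $\rho$, H\"older's inequality gives $|A(\rho,u)-A(\rho,v)|\le\|u-v\|_1^{1-b}$. Therefore $A(\rho_k,K_{ckT}\rho_0)\ge1-2\varepsilon^{1-b}-O(T)$ for $k\le k_0$. For $k>k_0$ and $T\le1$, we use the choice of $t_0$ and the fact that $A(\rho_k,1)$ is non-decreasing in $k$:
\[
A(\rho_k,K_{ckT}\rho_0)\ge A(\rho_{k_0},1)-\varepsilon^{1-b}\ge1-4\varepsilon^{1-b}-O(T).
\]
Finally, the inequality $x^by^{1-b}\le(2b-1)x+2(1-b)\sqrt{xy}$ implies, for probability densities,
\[
1-A(\rho,\tilde\rho)\ge(1-b)\,\big\|\sqrt\rho-\sqrt{\tilde\rho}\,\big\|_2^2\ge\tfrac{1-b}4\,\|\rho-\tilde\rho\|_1^2.
\]
Since $\varepsilon$ was arbitrary, the first limit in (i) follows.

\smallskip

\textit{Step 4: The values.} By the first limit and strong continuity, each of $\rho_k$, $\rho_{k+1}$ and $K\rho_k$ is at distance $o(1)$ from $K_{ckT}\rho_0$ in $L^1(\Q)$, uniformly in $k$. By Corollary \ref{cor.tails}(ii) and \eqref{split}, their entropies are $H(K_{ckT}\rho_0)+o(1)$, again uniformly in $k$. The second limit now follows from \eqref{value}, which reads $\alpha H_{k+1}\le V_k\le H_k-(1-\alpha)H(K\rho_k)$.

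\smallskip

(ii) By \eqref{drop} and \eqref{start}, we have $\Phi_k\le\Phi_0\le-(1-2\alpha)h_T$. Using $S(\pi_k)\ge H_k$ in \eqref{Phi}, we get
\[
(1-\alpha)H_{k+1}\ge\alpha H_k+(1-2\alpha)h_T.
\]
As $H_0\ge h_T$, induction gives $H_k\ge h_T$ for all $k$. The last claim follows from Corollary \ref{cor.trap}.
\end{proof}


\section{The case of a uniformly convex potential} \label{sec.convex}

Suppose now that $\nabla^2\Psi\ge\kappa\,\mathrm{Id}$ for some $\kappa>0$. Then \eqref{lsi} holds, by the Bakry--\'Emery criterion. We shall need also the local logarithmic Sobolev inequality and its reverse \cite[Theorem 5.5.2]{BGL14}, which in our normalization are
\begin{equation}\label{local}
\frac{\e^{2\kappa T}-1}{4\kappa}\,\frac{|\nabla Ku|^2}{Ku}\le K(u\log u)-Ku\log Ku\le\frac{1-\e^{-2\kappa T}}{4\kappa}\,K\Big(\frac{|\nabla u|^2}{u}\Big).
\end{equation}
By approximation, and the continuity of $K\colon L^1(\Q)\to C^\infty(\Rn)$, the first inequality holds for all non-negative $u\in L^1(\Q)$ with $\av u>0$. By truncation, the second holds for all smooth positive $u\in L^1(\Q)$.

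The separate treatment of the two factors of a Schr\"odinger bridge under a curvature bound goes back to Conforti \cite{Con19}. In our problem $Kf$ and $g$ are powers of the same density, so the two estimates involve the same Fisher information. Let us set
\[
\beta:=\alpha\,\e^{\kappa T}+(1-\alpha)\,\e^{-\kappa T}>0,\qquad\text{and note that}\qquad\beta>1\iff\alpha>\frac1{1+\e^{\kappa T}}.
\]

\begin{theorem}\label{thm.convex}
Let $\nabla^2\Psi\ge\kappa\,\mathrm{Id}$ with $\kappa>0$, and let $\alpha>1/(1+\e^{\kappa T})$. Then, for every $\rho_0\in\D$,
\begin{equation}\label{rate}
H_{k+1}\le\beta^{-2}H_k,\qquad k\in\mathds{N}_0.
\end{equation}
If $\Psi(x)=\frac\kappa2|x|^2+\mathrm{const}$ and $\rho_0\Q$ is a translate of $\Q$, then \eqref{rate} holds with equality for every $\alpha>0$. For this potential, the relaxing weights are exactly those above $1/(1+\e^{\kappa T})$.
\end{theorem}

\begin{proof}
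We use the notation of Theorem \ref{thm.solution}, and assume first that $f\in L^1(\Q)$. Then $\sigma$ is smooth and positive. Assume also that $g\in L^1(\Q)$. Conditioning on either endpoint and applying \eqref{local}, we find
\begin{align*}
S(\pi)-H(\sigma)&=\big\langle g\,\big(K(f\log f)-Kf\log Kf\big)\big\rangle\ge\frac{\e^{2\kappa T}-1}{4\kappa}\,\alpha^2I(\sigma),\\
S(\pi)-H(\rho)&=\big\langle f\,\big(K(g\log g)-Kg\log Kg\big)\big\rangle\le\frac{1-\e^{-2\kappa T}}{4\kappa}\,(1-\alpha)^2I(\sigma).
\end{align*}
The first line shows that $I(\sigma)<\infty$. Subtraction and \eqref{lsi} give
\[
H(\rho)-H(\sigma)\ge\frac{\beta^2-1}{4\kappa}\,I(\sigma)\ge(\beta^2-1)H(\sigma).
\]
For $\alpha\le1$ our integrability assumptions always hold, since $\av f=\av{\sigma^\alpha}\le1$ and $\av g\le1$. For $\alpha>1$ they hold if $\rho$ is bounded above and away from zero, because $\sigma$ then obeys the same bounds by \eqref{order}. A general $\rho\in\D$ is the limit, in $L^1(\Q)$ and in entropy, of its normalized truncations from above and below. The corresponding terminal densities converge to $\sigma$ in $L^1(\Q)$ by \eqref{order}, and \eqref{rate} follows by lower semicontinuity.

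\smallskip

For the quadratic potential, the translate of $\Q$ by $v\in\Rn$ has density $e_v(x)=\exp(2\kappa\,v\cdot x-\kappa|v|^2)$, with $H(e_v)=\kappa|v|^2$ and $Ke_v=e_{\e^{-\kappa T}v}$. Hence $(e_{\beta v},e_v)$ is an $\alpha$-pair, with $f$ a multiple of $e_{\alpha\e^{\kappa T}v}$. By Remark \ref{rem.verify}, each step of the iteration divides the translation vector by $\beta$. This gives equality in \eqref{rate}, and excludes convergence when $\beta\le1$ and $v\ne0$.
\end{proof}


\appendix

\section{Escape of mass at the weight one-half} \label{app.escape}

We prove the last assertion of Theorem \ref{thm.main}. Let $n=1$ and $\alpha=1/2$, and let $\Psi$ be a smooth, normalized potential with $\Psi(x)=3\log|x|+\mathrm{const}$ for $|x|\ge1$. We construct an approximate orbit that leaves every compact set and has summable errors. Constants may depend on $\Psi$ and $T$.

\smallskip

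Fix a smooth function $\chi\colon\mathds{R}\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and put
\[
w_s(x):=\chi(x)\,x^7\,s^{-9/2}\,\e^{-x^2/(2s)},\qquad\widehat w_s:=w_s/\|w_s\|_2,\qquad s\ge1.
\]
For $x\ge1$ we have $\LL(x^7u)=x^7(\frac12u''+\frac4xu')$, and the operator in parentheses is the radial part of $\frac12\Delta$ in nine dimensions. Thus $(\partial_s-\LL)w_s$ is supported in $[1,2]$, where it is $O(s^{-9/2})$. Duhamel's formula gives
\begin{equation}\label{duhamel}
\|K_tw_s-w_{s+t}\|_\infty\le Cs^{-9/2},\qquad0\le t\le2T.
\end{equation}
The density of $\Q$ is a multiple of $x^{-6}$ on $[1,\infty)$. Direct integration shows that $\|w_s\|_2$ is of exact order $s^{-9/4}$, and that $\av{w_s}=O(s^{-7/2})$. In particular, $\av{\widehat w_s}\to0$ as $s\to\infty$.

\smallskip

Starting from a large $s_0\ge1+2T$, we define an increasing sequence by $s_k=s_{k+1}-T^2/s_{k+1}$. Then $s_{k+1}^2-s_k^2\ge T^2$. Fix $k$, write $s=s_{k+1}$, and consider the $\frac12$-pair generated by $f=w_{s-T}$:
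\[
\sqrt{\tilde\sigma}=K_Tf,\qquad\sqrt{\tilde\rho}=\sqrt{f\,K_{2T}f}.
\]
By \eqref{duhamel}, the first function is within $Cs^{-9/2}$ of $w_s$. Since $f\le3^{9/2}w_{s+T}$, the second satisfies
\[
\big|\sqrt{\tilde\rho}-\sqrt{w_{s-T}\,w_{s+T}}\,\big|\le3^{9/4}\,|K_{2T}f-w_{s+T}|\le Cs^{-9/2}.
\]
Moreover, $\sqrt{w_{s-T}\,w_{s+T}}$ is a multiple of $w_{s_k}$, because $\frac1{s-T}+\frac1{s+T}=\frac2{s_k}$. For large $s_0$, the common $L^2(\Q)$-norm of $\sqrt{\tilde\rho}$ and $\sqrt{\tilde\sigma}$ is of exact order $s^{-9/4}$. After normalizing the pair to mass one, we have therefore
\[
\big\|\sqrt{\tilde\rho}-\widehat w_{s_k}\big\|_2+\big\|\sqrt{\tilde\sigma}-\widehat w_{s_{k+1}}\big\|_2\le Cs_{k+1}^{-9/4}.
\]

Now start the iteration at the bounded density $\rho_0=\widehat w_{s_0}^{\,2}$. Proposition \ref{prop.dpi} says that $\|\sqrt{\rho_{k+1}}-\sqrt{\tilde\sigma}\|_2\le\|\sqrt{\rho_k}-\sqrt{\tilde\rho}\|_2$. By induction,
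\[
\big\|\sqrt{\rho_k}-\widehat w_{s_k}\big\|_2\le C\sum_{j\ge1}\big(s_0^2+jT^2\big)^{-9/8}\le\tfrac12\qquad\text{for all }k,
\]
provided $s_0$ is large enough. Hence $\limsup_k\av{\sqrt{\rho_k}}\le1/2$, and $\rho_k$ does not converge to $1$ in $L^1(\Q)$. \qed


\end{document}
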